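# The Decay Exponent of the Minimum Restricted Eigenvalue in Wireless Compressive Sensing of Fourier-Sparse Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wireless compressive sensing scheme of Yang, Tan, Ho, Ting and Guan, $n$ energy harvesting sensors reach a fusion center with unequal signal-to-noise ratios (SNRs). Those authors found this inhomogeneity to be harmless for sparsities $k$ below $\sqrt n$. We show that their conclusion cannot extend beyond $k$ of order $n/\log n$, and we determine how badly it fails at linear sparsity.

We assume the discrete Fourier basis and i.i.d. receive powers with finite mean and a distribution function that is asymptotically linear at zero. This covers their truncated Gaussian model. For $k=\lfloor\alpha n\rfloor$ with $\alpha\in(0,1)$ fixed, we prove that the minimum $k$-restricted eigenvalue is $n^{-1/\ell+o(1)}$ in probability, where $\ell$ is the least number of sensors that can support a nonzero $k$-sparse field. The exponent is thus a staircase function of $\alpha$ when $n$ is a power of two, and zero when $n$ is prime. For constant $\ell$ we obtain the exact order, and for $k=n/\ell$ a Weibull limit law. The proof rests on a stable uncertainty principle between a random set of polynomially small density and all sets of density $\alpha$.

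We also show that, for a fixed transmit probability and $k\gg n(\log\log n)^2/\log n$, basis pursuit needs $(1-o(1))n$ measurements to recover all $k$-sparse fields.

## I. Introduction

Sensors that live on harvested energy do not all have the same power to spend. If they transmit simultaneously and the fusion center (FC) decodes by compressive sensing (CS), the data of a weak sensor are masked by those of the strong ones. A field that is very sparse in frequency is spread over many sensors, so the differences in power average out. A field with more frequencies can be concentrated on a few sensors, and these may all be weak. This paper quantifies that effect.

In [1], Yang *et al.* expressed the cost of inhomogeneity through the $k$-restricted eigenvalues $\rho_{\min}(k)$ and $\rho_{\max}(k)$ of a Gram matrix. Their sufficient number of measurements for the restricted isometry property (RIP) contains the factor $\rho_{\max}(k)/\rho_{\min}(k)$. For the discrete Fourier transform (DFT) and truncated Gaussian powers, they showed that both eigenvalues tend to one if $k\le n^{1/2-\lambda}$ for some $\lambda>0$.

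The sensors whose power lies below a given level form a random set. A lower bound on $\rho_{\min}(k)$ is therefore an uncertainty principle between one random set and all sets of size $k$. RIP bounds for random Fourier rows [2], [3] are statements of this kind, but they stop short of linear sparsity. The recent bound of Burstein *et al.* [4] uses order $k\log(2k)\log(2en/k)$ rows, and so requires $k=O(n/\log n)$. In [5] and [6], linear sparsity is reached by making the support of the signal random as well, whereas $\rho_{\min}(k)$ is a minimum over all supports. The uncertainty principles of Donoho and Stark [7] and Tao [8] hold for all supports. The first needs the product of the two sizes to be less than $n$, and the second gives no stability constant, as is noted in [5] and [9].

The closest results concern lacunary series. Bourgain's $\Lambda(q)$ theorem [10], [11] and Hölder's inequality give a stable uncertainty principle between a random set of density $n^{-\theta}$ and all sets of density $\alpha$, but only when $\alpha$ is small enough in terms of $\theta$. On the circle, Mikheev [12] showed that a function with a $\Lambda(q)$ spectrum, $q>2$, keeps a share of its norm on any fixed set of positive measure. Nazarov [13] made the share depend on the set only through its measure, for spectra in which every nonzero difference occurs a bounded number of times. In $\mathbb Z_n$ such spectra have only $O(\sqrt n)$ elements. None of these results identifies the decay exponent of $\rho_{\min}(k)$.

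Our contributions, all for the DFT and the power model of Section II, are the following.

1. For $k=\lfloor\alpha n\rfloor$ with $\alpha\in(0,1)$ fixed, we show that $\rho_{\min}(k)=n^{-1/\ell+o(1)}$, where $\ell$ is the smallest support size of a nonzero $k$-sparse field. For constant $\ell$ the order is exactly $n^{-1/\ell}$, and if also $k=n/\ell$ we find the limit law.
2. We construct a low-pass field which shows that $\rho_{\min}(k)\to0$ whenever $k\gg n/\log n$. If $k\gg n(\log\log n)^2/\log n$ and the transmit probability is fixed, basis pursuit misses this field unless the number of measurements is $(1-o(1))n$.
3. We prove the stable uncertainty principle for every fixed $\theta\in(0,1)$ and $\alpha\in(0,1)$, provided that the density $\epsilon\le n^{-\theta}$ of the random set satisfies $n\epsilon^{\ell}\to0$. For prime $n$ this condition holds automatically.

Our proof borrows the product form of the characteristic function from Salem and Zygmund [14], a subsampling idea in the spirit of Maurey's empirical method, and the use of small translates from [12] and [15]. The main new step is Proposition 1, a conditional central limit theorem that holds simultaneously for all choices of small coefficients on a random spectrum.

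Section II recalls the model, and Section III relates it to the supports of sparse fields. Section IV states the results and Section V concludes. The longer proofs are collected in Section VI.

Vectors and matrices are set in boldface, logarithms are natural, and $\mathrm i=\sqrt{-1}$. Limits are taken as $n\to\infty$, possibly along a subsequence, and "w.h.p." means with probability tending to one. We write $X_n=O_P(a_n)$ if $\lim_{C\to\infty}\limsup_n\mathbb P(X_n>Ca_n)=0$. We write $X_n\asymp_P a_n$ if in addition $1/X_n=O_P(1/a_n)$.

## II. System Model

We use the normalized model of [1], with sensors indexed by $a\in\mathbb Z_n$. The sensor data form the *field* $\mathbf s=\boldsymbol\Psi\mathbf v$, where $\Psi_{a,x}=n^{-1/2}e^{-2\pi\mathrm i ax/n}$. The field is *$k$-sparse* if $\mathbf v$ has at most $k$ nonzero entries. After $m$ slots the FC holds
$$
\mathbf y=\mathbf A\mathbf v+\mathbf e,\qquad \mathbf A=\widetilde{\mathbf Z}\boldsymbol\Sigma,\qquad \boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Psi/\sqrt{P_{\rm ave}} .
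$$
Here $\gamma_a$ is the receive power of sensor $a$, $\boldsymbol\Gamma=\mathrm{diag}(\sqrt{\gamma_a})$ and $P_{\rm ave}=n^{-1}\sum_a\gamma_a$. The entries of the $m\times n$ matrix $\widetilde{\mathbf Z}$ are i.i.d. and independent of the powers. Each is zero with probability $1-p$, and is otherwise a centered complex Gaussian of variance $1/(pm)$. The transmit probability $p\in(0,1]$ is fixed.

Throughout, the powers are i.i.d. and nonnegative, with a law that does not depend on $n$ and satisfies
$$
\bar\gamma\triangleq\mathbb E\gamma_a<\infty,\qquad g_0\triangleq\lim_{t\downarrow0}\frac{\mathbb P(\gamma_a\le t)}{t}\in(0,\infty). \tag{1}
$$
Every truncated Gaussian law of [1] satisfies (1), and so does the exponential law. Note that $P_{\rm ave}\to\bar\gamma$ in probability. We study
$$
\rho_{\min}(k)=\frac1{P_{\rm ave}}\min\Big\{\sum_a\gamma_a|s_a|^2:\ \mathbf s\text{ is a $k$-sparse field},\ \|\mathbf s\|_2=1\Big\}.
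$$
The corresponding maximum is $\rho_{\max}(k)$. A field with a single frequency shows that $\rho_{\min}(k)\le1\le\rho_{\max}(k)$.

## III. Weak Sensors and Sparse Fields

**Definition 1.** For $1\le k<n$, the *footprint* $\ell(n,k)$ is the least number of nonzero entries of a nonzero $k$-sparse field. For $\mathcal S\subset\mathbb Z_n$, the *leakage* $\beta(\mathcal S,k)$ is the minimum of $\sum_{a\notin\mathcal S}|s_a|^2$ over all unit-norm $k$-sparse fields.

For every $t>0$,
$$
P_{\rm ave}\,\rho_{\min}(k)\ \ge\ t\,\beta(\{a:\gamma_a\le t\},k). \tag{2}
$$
The footprint depends on the divisors of $n$. The following facts are known [7], [8], [16].

**Lemma 1.**

(i) Every nonzero field satisfies $\|\mathbf s\|_0\|\mathbf v\|_0\ge n$, and in the case of equality both supports are cosets of subgroups. If $k$ divides $n$, then $\ell(n,k)=n/k$.

(ii) If $n$ is prime, then $\ell(n,k)=n-k+1$.

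(iii) If $n$ is a power of two, then $\ell(n,k)$ is the least power of two that is at least $n/k$.

*Proof.* Parts (i) and (ii) are in [7] and [8]. In (iii), the indicator of a subgroup gives the upper bound. For the lower bound, we show by induction on $n$ that a nonzero field with fewer than $2^{j+1}$ nonzero entries has at least $n/2^j$ nonzero Fourier coefficients. This is trivial for $n=1$.

Split the field into its even and odd samples. If one half vanishes, the number of nonzero coefficients is twice that of the other half, and the claim follows. Otherwise $j\ge1$ and one half has fewer than $2^j$ nonzero entries. Its transform is then nonzero at no fewer than $(n/2)/2^{j-1}$ points $x$. For each of these, the full transform is nonzero at $x$ or at $x+n/2$. ∎

The footprint describes fields that vanish *exactly* outside a few sensors. The minimizer for $\rho_{\min}(k)$ need only be small outside the weak sensors, and it may use polynomially many of them. We show that this freedom does not change the exponent.

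## IV. Main Results

### A. The Minimum Restricted Eigenvalue at Linear Sparsity

**Theorem 1.** Assume (1). Fix $\alpha\in(0,1)$, and let $k=\lfloor\alpha n\rfloor$ and $\ell=\ell(n,k)$.

(a) Along any sequence of $n$ on which $\ell$ is constant, $\rho_{\min}(k)\asymp_P n^{-1/\ell}$.

(b) Along any sequence on which $\ell\to\infty$, $\log\rho_{\min}(k)/\log n\to0$ in probability.

(c) If $1/\alpha$ is an integer and $n$ runs through its multiples, then $\ell=1/\alpha$, and for every $t>0$,
$$
\mathbb P\big(n^{1/\ell}\rho_{\min}(k)>t\big)\ \to\ \exp\Big(-\frac{(\ell g_0\bar\gamma t)^\ell}{\ell\cdot\ell!}\Big).
$$

*Proof.* See Section VI-E. ∎

By passing to subsequences, (a) and (b) give $\log\rho_{\min}(k)/\log n+1/\ell\to0$ in probability, with no restriction on $n$.

*Example 1.* Let $k=\lfloor n/5\rfloor$. Lemma 1 and Theorem 1 give the following.

| Number of sensors $n$ | Footprint $\ell$ | $\rho_{\min}(k)$ |
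|---|---|---|
| multiple of 5 | $5$ | $\asymp_P n^{-1/5}$ |
| power of two | $8$ | $\asymp_P n^{-1/8}$ |
| prime | $n-k+1$ | $n^{-o(1)}$ |

*Remark 1 (Condition number).* For truncated Gaussian powers, $\rho_{\max}(k)\le\max_a\gamma_a/P_{\rm ave}=O_P(\sqrt{\log n})$. In the setting of Theorem 1, the ratio $\rho_{\max}/\rho_{\min}$ of [1] is therefore $n^{1/\ell+o(1)}$. The variance of the powers has no effect on the exponent. It does affect the scale in (c), so for nearly equal powers the decay sets in only at very large $n$.

*Remark 2 (Dependence on the basis).* The formula fails for the Hadamard basis. There $k=n/4$ again gives footprint 4. However, among the $\lceil2\sqrt n\rceil$ weakest sensors, two distinct pairs have the same sum in $\mathbb F_2^{\log_2n}$. These four sensors form an affine plane, whose indicator is $n/4$-sparse. Hence $\rho_{\min}(n/4)=O_P(n^{-1/2})$ in that basis.

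### B. Consequences for Recovery

For even $k$, let $\mathcal N$ be the least constant such that some decoder achieves $\|\widehat{\mathbf v}-\mathbf v\|_2^2\le\mathcal N\|\mathbf e\|_2^2$ for all $k/2$-sparse $\mathbf v$ and all $\mathbf e$. This is the worst-case noise amplification of the best decoder.

**Corollary 1.** In the setting of Theorem 1(a) with $k$ even, $1/\mathcal N=O_P(n^{-1/\ell})$ for every choice of $m=m(n)$. If $m\ge C_pk\log(en/k)$, where $C_p$ depends only on $p$, then $\mathcal N\asymp_P n^{1/\ell}$.

*Proof.* Let $\nu$ be the minimum of $\|\mathbf A\mathbf v\|_2^2$ over unit $k$-sparse vectors. Write a minimizer as a difference of two $k/2$-sparse vectors, and give the decoder the midpoint of their images. This shows that $\mathcal N\ge1/\nu$. Least squares over $k/2$-sparse vectors gives $\mathcal N\le4/\nu$.

Conditionally on the powers, $\mathbb E\|\mathbf A\mathbf v\|_2^2=\|\boldsymbol\Sigma\mathbf v\|_2^2$. So $\nu/\rho_{\min}(k)=O_P(1)$ by Markov's inequality. On a fixed $k$-dimensional subspace, $\widetilde{\mathbf Z}$ preserves squared norms within a factor of two except with probability $e^{Ck-c_pm}$, by Bernstein's inequality and the net argument of [17]. A union bound over the $\binom nk$ supports gives $\nu\ge\rho_{\min}(k)/2$ w.h.p. for the stated $m$. ∎

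A prime number of sensors removes the polynomial loss. The next result shows that no choice of $n$ restores the behavior of equal powers.

**Theorem 2.** Assume (1), let $k<n$, and put $u\triangleq(k\log n)/n$.

(a) If $u\to\infty$, then $\rho_{\min}(k)\le e^{-\sqrt u/7}$ w.h.p.

(b) Suppose that $u/(\log\log n)^2\to\infty$ and $m\le(1-\eta)n$, with $\eta\in(0,1)$ and $p$ fixed. There is a nonzero $k$-sparse $\mathbf v$, depending only on the powers, such that every solution $\widehat{\mathbf v}$ of
$$
\min\|\mathbf v'\|_1\quad\text{subject to}\quad\mathbf A\mathbf v'=\mathbf A\mathbf v
$$
satisfies $\|\widehat{\mathbf v}\|_1/\|\mathbf v\|_1\to0$ in probability.

*Proof.* See Section VI-F. ∎

*Remark 3.* By (a) and Markov's inequality, the RIP with any fixed constant $\delta_k<1$ fails w.h.p. once $k\gg n/\log n$, whatever the value of $m$. For (b), take $k=\lfloor n/\sqrt{\log n}\rfloor$. With equal powers, $O(k\log(en/k))=o(n)$ noiseless measurements let basis pursuit recover every $k$-sparse field [17]. With powers as in (1), even $0.99n$ do not. These are statements about uniform recovery, since the bad field is placed where the sensors are weak.

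### C. A Stable Uncertainty Principle

**Theorem 3.** Fix $\alpha,\theta\in(0,1)$, and let $k=\lfloor\alpha n\rfloor$. Let $\mathcal S\subset\mathbb Z_n$ contain each element independently with probability $\epsilon_n$, where
$$
\epsilon_n\le n^{-\theta}\qquad\text{and}\qquad n\,\epsilon_n^{\ell(n,k)}\to0 .
$$
Then $\beta(\mathcal S,k)\asymp_P1$.

*Proof.* See Section VI-D. ∎

For example, let $n$ be prime and let $\mathcal S$ be a random set of about $n^{0.99}$ frequencies. There is $c>0$ such that, for large $n$ and with probability at least $0.99$, every function with spectrum in $\mathcal S$ has a fraction $c$ of its energy on every set of at least $n/100$ points.

*Remark 4 (Sharpness).* Neither condition can be dropped. If $\ell$ is constant and $n\epsilon_n^\ell\to\infty$, then $\beta=0$ w.h.p., by the shifting argument at the start of Section VI-E. If $\epsilon_n=n^{-o(1)}$, then $\mathcal S$ contains an interval of any fixed length w.h.p. The field in Section VI-F, with $j$ a large constant, then shows that $\beta\to0$ in probability.

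## V. Conclusion

For Fourier-sparse fields and powers satisfying (1), the insensitivity to inhomogeneous SNRs found in [1] cannot extend beyond sparsity of order $n/\log n$. At linear sparsity, the decay exponent of the minimum restricted eigenvalue is the reciprocal of the footprint.

The lower bounds use compactness, so their constants are not effective. For prime $n$ we have shown that the exponent is zero, but we have not found the rate. It lies between $n^{-o(1)}$ and $\exp(-\sqrt{\alpha\log n}/8)$.

## VI. Proofs of Main Results

For a function $F$ on $\mathbb Z_n$, let $\langle F\rangle$ be its average and let $\|F\|_{L^q}=\langle|F|^q\rangle^{1/q}$. Put $\chi_a(x)=e^{2\pi\mathrm iax/n}$ and $\widehat F(a)=\langle F\bar\chi_a\rangle$. The *spectrum* of $F$ is the support of $\widehat F$, and its size is the number of *terms* of $F$. The norm $\|F\|_{\rm W}=\sum_a|\widehat F(a)|$ is submultiplicative and dominates $\|F\|_{L^\infty}$.

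If $\mathbf s=\boldsymbol\Psi\mathbf v$, then $\sum_as_a\chi_a(x)=\sqrt n\,v_x$. Thus sensors play the role of frequencies below.

### A. Regular Sets

Fix $\theta\in(0,1)$, and set
$$
q=\frac2{1-\theta},\qquad D=\lceil2/\theta\rceil,\qquad K=\lceil22/\theta\rceil,\qquad N_g=(g+1)(D+1)(4g+1)^D .
$$
For $\mathcal H\subset\mathbb Z_n$, the *$\mathcal H$-graph* on a subset of $\mathbb Z_n$ joins distinct $a,b$ when one of $\pm a\pm b$ lies in $\mathcal H$. Its degrees are at most $4|\mathcal H|$.

A *product of length $N$* is a function $\Phi=\chi_h\prod_i(1+\mathrm i\,\mathrm{Re}P_i)$, where the $P_i$ have at most $N$ terms in total and $\sum_i\|P_i\|_{\rm W}^2\le\log\log n$. Such a product satisfies $|\Phi|^2\le\log n$. An element $a$ is *$N$-heavy* for $\Phi$ if
$$
\max\{|\widehat\Phi(a)|,|\widehat\Phi(-a)|\}\ge n^{-\theta/8}N^{-1/2}.
$$

**Definition 2.** A sequence of sets $\mathcal S_n\subset\mathbb Z_n$ is *regular* if the following hold.

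- **(R1)** There is $K_0$ such that $\|F\|_{L^q}\le K_0\|F\|_{L^2}$ for every $F$ with spectrum in $\mathcal S_n$.
- **(R2)** For each fixed $g\ge1$, all large $n$ and every $\mathcal H$ with $|\mathcal H|\le g$, at most $N_g$ vertices of the $\mathcal H$-graph on $\mathcal S_n$ lie in components of size greater than $D$.
- **(R3)** For all large $n$ and all $N\ge1$, every product of length $N$ has at most $KN$ elements of $\mathcal S_n$ that are $N$-heavy.

**Lemma 2.** Let $\mathcal S_n$ contain each element independently with probability $\epsilon_n\le n^{-\theta}$. Let $\Omega_n$ be events with $\liminf\mathbb P(\Omega_n)>0$. Then one can choose an outcome in $\Omega_n$ for each large $n$ so that the resulting sequence $\mathcal S_n$ is regular.

*Proof.* The three properties pass to subsets, so we may estimate their probabilities with $\epsilon_n=n^{-\theta}=n^{2/q-1}$.

Bourgain's theorem [10] (see also [11]) states that, at this density, the expectation of the best constant in (R1) is bounded in terms of $q$ alone. By Markov's inequality, (R1) fails with arbitrarily small probability when $K_0$ is large.

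Suppose that (R2) fails for $\mathcal H$. A ball of radius $D$ has at most $(4g+1)^D$ vertices, so we can greedily find $g+1$ disjoint connected subsets of $\mathcal S_n$ of size $D+1$. For a given $\mathcal H$ there are at most $C_gn$ connected subsets of $\mathbb Z_n$ of this size, where $C_g$ does not depend on $n$. Each lies in $\mathcal S_n$ with probability at most $n^{-2}$. The failure probability is thus at most $(n+1)^g(C_g/n)^{g+1}\to0$. Hence (R2) holds w.h.p. for all $g\le g_n$, if $g_n\to\infty$ slowly enough.

For (R3) we may assume $N\le n$. Round the real and imaginary parts of the coefficients of the $P_i$ toward zero, to multiples of $n^{-3}$. This changes $\Phi$ by at most $2Nn^{-3}\sqrt{\log n}$, which is less than half the threshold for heaviness. A rounded product is specified by $h$ and, for each term, by a frequency, a factor index and one of at most $n^7$ coefficients. So there are at most $n^{10N}$ rounded products.

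By Parseval's identity, each rounded product reaches half the threshold at no more than $8Nn^{\theta/4}\log n$ elements. The probability that $KN$ of these lie in $\mathcal S_n$ is at most
$$
\big(8e\,n^{-3\theta/4}(\log n)/K\big)^{KN}\le n^{-\theta KN/2}\le n^{-11N}.
$$
Summing over the products and over $N$ shows that (R3) holds w.h.p.

For large $K_0$ and $n$, the intersection of the three events therefore meets $\Omega_n$. ∎

### B. Functions with Small Coefficients

For $F=\sum_ac_a\chi_a$ and $C\subset\mathbb Z_n$, write $F_C=\sum_{a\in C}c_a\chi_a$, and call $w(C)=\sum_{a\in C}|c_a|^2$ the *weight* of $C$. The weight of a family of disjoint sets is the weight of its union.

**Proposition 1.** Let $\mathcal S_n$ be regular, and let $\eta>0$ and $\Lambda\ge1$. There is $\delta>0$ such that the following holds for all large $n$. Let $F$ have spectrum in $\mathcal S_n$, with $\|F\|_{L^2}\le1$ and $\max_a|c_a|^2\le\delta$. Then there is a family $\mathcal C$ of disjoint subsets of the spectrum of $F$, each of size at most $D$, such that $w(\mathcal C)\ge\|F\|_{L^2}^2-\eta$ and
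$$
\Big|\Big\langle\chi_h\prod_{C\in\mathcal C}\big(1+\mathrm i\,\mathrm{Re}(\lambda F_C)\big)\Big\rangle-\langle\chi_h\rangle\Big|\le\eta \tag{3}
$$
for all $h\in\mathbb Z_n$ and all complex $\lambda$ with $|\lambda|\le\Lambda$.

*Proof.* We will choose, in this order, a large integer $L$, a small $\kappa>0$, a large integer $t_0$ and a small $\delta$. Constants in $O(\cdot)$ depend only on $\theta$ and $\Lambda$. Those in $O_L(\cdot)$ may also depend on $L$.

**Step 1: Blocks and clusters.** Rank the frequencies so that their weights are $w_1\ge w_2\ge\cdots$, padded with zeros. Since $\sum_{t\ge0}2^tw_{2^t}\le2$, there is an integer $t_1\in[t_0,t_0+L)$ such that the numbers $M_j=2^{t_1+jL}$ satisfy $\sum_{j\ge0}M_jw_{M_j}\le2/L$.

For $j\ge1$, let the block $\mathcal B_j$ consist of the frequencies with rank in $(M_{j-1},M_j]$. There are $O(\log n)$ nonempty blocks. Put $\omega_j=w_{M_{j-1}}$ and $\mu_j=M_{j-1}\omega_j$. Every element of $\mathcal B_j$ has weight at most $\omega_j$, and
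$$
\sum_j\mu_j\le2/L. \tag{4}
$$

Let $r_j(h)$ count the ordered pairs of distinct $a,b\in\mathcal B_j$ with $h\in\{\pm a\pm b\}$. Put $\mathcal H_j=\{h:r_j(h)>\kappa M_j\}$ and $g=\lceil8D/\kappa\rceil$, and require $2^{t_0}\ge4gN_g$. We claim that $|\mathcal H_j|<g$. Otherwise, take $\mathcal H\subset\mathcal H_j$ of size $g$. Counting adjacent pairs with (R2) gives the contradiction
$$
8DM_j<\sum_{h\in\mathcal H}r_j(h)\le4(DM_j+4gN_g)\le8DM_j .
$$

Let $\mathcal C_j$ consist of the components of size at most $D$ of the $\mathcal H_j$-graph on $\mathcal B_j$. We call these *clusters*, and set $\mathcal C=\bigcup_j\mathcal C_j$. By (R2), the clusters miss at most $N_g$ elements of each block. The uncovered weight is thus at most $2^{t_0+L}\delta+2N_g2^{-t_0}$, which is below $\eta$ for suitable $t_0$ and $\delta$.

**Step 2: Adding one block at a time.** Fix $\lambda$ and $h$. Put $X_C=\mathrm{Re}(\lambda F_C)$, so that $X_C^2\le\Lambda^2Dw(C)$ pointwise. For $\mathcal F\subset\mathcal C$, put $R_{\mathcal F}=\prod_{C\in\mathcal F}(1+\mathrm iX_C)$. For real $y$ we have $|1+\mathrm iy|\le e^{y^2/2}$ and $|\log(1+\mathrm iy)-\mathrm iy|\le y^2$. Also $\|\sum_{C\in\mathcal F}X_C\|_{L^2}\le\Lambda\sqrt{w(\mathcal F)}$. Hence
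$$
\|R_{\mathcal F}\|_{L^\infty}=O(1),\qquad\|R_{\mathcal F}-1\|_{L^2}=O\big(\sqrt{w(\mathcal F)}\big). \tag{5}
$$

Start from $\Phi_0=\chi_h$. Given $\Phi_{j-1}$, which is a product of length $M_{j-1}$, delete from $\mathcal C_j$ every cluster that contains an $M_{j-1}$-heavy element for $\Phi_{j-1}$. Call the remaining family $\mathcal C_j'$, and put $\Phi_j=\Phi_{j-1}R_{\mathcal C_j'}$. By (R3), the deleted weight is at most $KD\mu_j$. If $\Phi_\ast$ denotes the last of these products, (4) and (5) give
$$
\|\chi_hR_{\mathcal C}-\Phi_\ast\|_{L^2}=O(L^{-1/2}). \tag{6}
$$

Fix $j$ and $t\in[0,1]$, and let $C,C'$ range over $\mathcal C'_j$. Write $\Phi=\Phi_{j-1}$ and $R=\prod_C(1+\mathrm itX_C)$. Let $R^C$ be $R$ without the factor of $C$. Then
$$
\frac{d}{dt}\langle\Phi R\rangle=\mathrm i\sum_Cu_C,\qquad u_C\triangleq\langle\Phi R^CX_C\rangle. \tag{7}
$$
Put $\tau=\Lambda D\,n^{-\theta/8}(\omega_j/M_{j-1})^{1/2}$, and note that $M_j\tau=O_L(n^{-\theta/8})$. If $N\ge M_{j-1}$ and $C$ contains no $N$-heavy element for a product $\Phi'$, then
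$$
|\langle\Phi'X_C\rangle|\le\tau. \tag{8}
$$

**Step 3: Subsampling.** The product $\Phi R$ is too long for (R3) to be useful, but it is an average of short products. Let $\xi_C$ be independent Bernoulli variables of mean $\sigma=2^{-L}$, and define
$$
\Phi_\xi=\Phi\prod_C\Big(1+\frac{\mathrm it\xi_CX_C}{\sigma}\Big),\qquad
U_C=\Big\langle\Phi X_C\prod_{C'\ne C}\Big(1+\frac{\mathrm it\xi_{C'}X_{C'}}{\sigma}\Big)\Big\rangle .
$$
Then $\mathbb EU_C=u_C$, and $\|\Phi_\xi\|_{L^\infty}=O_L(1)$ for every $\xi$.

With probability at least $7/8$, at most $8M_{j-1}$ of the $\xi_C$ equal one. On this event, and for large $n$, $\Phi_\xi$ is a product of length $9DM_{j-1}$. When $\xi_C=0$ we have $U_C=\langle\Phi_\xi X_C\rangle$. So (R3) and (8) show that on this event $|U_C|\le\tau$ for all but $O(M_{j-1})$ clusters.

Let $\mathcal X$ be the family of clusters with $\mathbb P(|U_C|>\tau)>1/2$. For each of them, the above event and $|U_C|>\tau$ occur together with probability at least $3/8$. Taking expectations gives
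$$
|\mathcal X|=O(M_{j-1}),\qquad w(\mathcal X)=O(\mu_j). \tag{9}
$$
For $C\notin\mathcal X$, Chebyshev's inequality gives
$$
|u_C|\le\tau+\sqrt{2\,\mathrm{Var}\,U_C}. \tag{10}
$$

**Step 4: The variances.** Changing $\xi_{C'}$ from 0 to 1 changes $U_C$ by an amount that depends on neither $\xi_C$ nor $\xi_{C'}$. On the event $\xi_C=\xi_{C'}=0$, which has probability at least $1/4$, this amount is $(\mathrm it/\sigma)\langle\Phi_\xi X_CX_{C'}\rangle$. The Efron–Stein inequality therefore yields
$$
\sum_C\mathrm{Var}\,U_C\le\frac4\sigma\,\mathbb E\sum_{C\ne C'}|\langle\Phi_\xi X_CX_{C'}\rangle|^2 .
$$
Expanding $X_C$ and $X_{C'}$ and applying the Cauchy–Schwarz inequality,
$$
|\langle\Phi_\xi X_CX_{C'}\rangle|^2=O(\omega_j^2)\sum_{a\in C,\ b\in C'}\ \sum_{\pm,\pm}|\widehat{\Phi_\xi}(\pm a\pm b)|^2 .
$$
Since $C$ and $C'$ are different components, none of the frequencies $\pm a\pm b$ lies in $\mathcal H_j$. Each frequency thus occurs at most $4\kappa M_j$ times in the sum over all $C\ne C'$. By Parseval's identity, $\sum_C\mathrm{Var}\,U_C=O_L(\kappa M_j\omega_j^2)$. There are at most $M_j$ clusters, so (10) and the Cauchy–Schwarz inequality give
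$$
\sum_{C\notin\mathcal X}|u_C|=O_L\big(n^{-\theta/8}+\sqrt\kappa\,\mu_j\big). \tag{11}
$$

**Step 5: The remaining clusters.** From $R^C=R-\mathrm itX_CR^C$ we get
$$
u_C=\langle\Phi X_C\rangle+\langle\Phi(R-1)X_C\rangle-\mathrm it\langle\Phi R^CX_C^2\rangle .
$$
The first term is at most $\tau$ in modulus, by (8) and the definition of $\mathcal C'_j$. We sum over $\mathcal X$ and then apply the Cauchy–Schwarz inequality to the second term. Using (9), and (5) with $t\lambda$ in place of $\lambda$, we obtain
$$
\Big|\sum_{C\in\mathcal X}u_C\Big|=O_L(n^{-\theta/8})+O\Big(\sqrt{\mu_jw(\mathcal B_j)}+\mu_j\Big). \tag{12}
$$

Insert (11) and (12) into (7), integrate over $t$, and sum over $j$. By (4) and $\sum_jw(\mathcal B_j)\le1$,
$$
|\langle\Phi_\ast\rangle-\langle\chi_h\rangle|=O_L\big(n^{-\theta/8}\log n+\sqrt\kappa\big)+O(L^{-1/2}).
$$
Together with (6), this proves (3) once $L$ is large, $\kappa$ is small and $n$ is large. ∎

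### C. From Approximate to Exact Vanishing

A *$Q$-coset* is a coset of the subgroup of order $Q$ in $\mathbb Z_n$, where $Q$ divides $n$.

**Proposition 2.** Let $\mathcal S_n$ be regular. Let $F_n$ have spectrum in $\mathcal S_n$ and unit $L^2$ norm, and let $\mathcal E_n\subset\mathbb Z_n$ satisfy $\|F_n1_{\mathcal E_n}\|_{L^2}\to0$. Then there are a fixed $Q$ and, along a subsequence, nonzero functions $P_n$ with the following properties. The spectrum of $P_n$ lies in the intersection of $\mathcal S_n$ with a $Q$-coset, and $|\mathcal E_n\cap\mathrm{supp}\,P_n|=o(n)$.

*Proof.* Write $F_n=\sum_ic_i^n\chi_{a_i^n}$ with $|c_1^n|\ge|c_2^n|\ge\cdots$, padded with zero coefficients. Pass to a subsequence on which $c_i^n\to c_i$ for every $i$. Put
$$
\mathcal I=\{i:c_i\ne0\},\qquad\Delta=1-\sum_i|c_i|^2\ge0 .
$$
Steps 1 and 3 show that if $\Delta>0$ or $\mathcal I$ is infinite, then the hypothesis also holds, with the same $\mathcal E_n$, for functions with at most $D$ terms. For such functions $\Delta=0$ and $\mathcal I$ is finite, and Step 4 settles that case.

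**Step 1: The case $\Delta>0$.** Choose $J_n\to\infty$ so slowly that $\sum_{i\le J_n}|c_i^n-c_i|^2\to0$. The part of $F_n$ with ranks above $J_n$ has weight $\Delta+o(1)$, and its squared coefficients are at most $1/J_n$. Apply Proposition 1 to this part, letting $\eta\to0$ and $\Lambda\to\infty$ slowly. We obtain families $\mathcal C_n$ with $w(\mathcal C_n)\to\Delta$.

Fix $\zeta\in\{1,\mathrm i\}$, an integer $J$ and a real $t$. For $C\in\mathcal C_n$, put
$$
Y=\mathrm{Re}(\zeta F_n),\quad Y_0=\mathrm{Re}\Big(\zeta\sum_{i\le J}c_i^n\chi_{a_i^n}\Big),\quad Y_C=\mathrm{Re}\big(\zeta(F_n)_C\big),\quad V=\sum_{C\in\mathcal C_n}Y_C^2 .
$$
Then $\|V\|_{\rm W}\le D$ and $\|Y_0\|_{\rm W}\le\sqrt J$. So $\psi=V\exp(\mathrm itY_0-t^2V/2)$ has $\|\psi\|_{\rm W}$ bounded in $n$. Expanding $\psi$ in characters and applying (3) gives
$$
\Big\langle\psi\prod_C(1+\mathrm itY_C)\Big\rangle-\langle\psi\rangle\to0 .
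$$
For real $y$ we have $|\log(1+\mathrm iy)-\mathrm iy-y^2/2|\le|y|^3$, and $\sum_C|Y_C|^3\le D^2J_n^{-1/2}$. The product is therefore $\exp(\mathrm it\sum_CY_C+t^2V/2+o(1))$, uniformly on $\mathbb Z_n$. It follows that
$$
\big|\big\langle Ve^{\mathrm it(Y_0+\sum_CY_C)}\big\rangle\big|\le\big\langle Ve^{-t^2V/2}\big\rangle+o(1)\le\min\{D,t^{-2}\}+o(1).
$$
Moreover, $\limsup_n\|Y-Y_0-\sum_CY_C\|_{L^2}^2\le\sum_{i>J}|c_i|^2$. Letting $J\to\infty$, we get
$$
\limsup_n|\langle Ve^{\mathrm itY}\rangle|\le\min\{D,t^{-2}\}.
$$
Average over a centered Gaussian $t$ of variance $T^2$. The integrand is bounded by $D$, so Fatou's lemma gives
$$
\limsup_n\langle Ve^{-T^2Y^2/2}\rangle\le\frac{4\sqrt D}{\sqrt{2\pi}\,T}.
$$
Also $\langle V1_{\mathcal E_n}\rangle\le\langle Ve^{-T^2Y^2/2}\rangle+DT^2\|F_n1_{\mathcal E_n}\|_{L^2}^2$. As $T$ is arbitrary, $\langle V1_{\mathcal E_n}\rangle\to0$. Adding the results for the two values of $\zeta$ gives
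$$
\sum_C\|(F_n)_C1_{\mathcal E_n}\|_{L^2}^2\to0,\qquad\text{whereas}\qquad\sum_C\|(F_n)_C\|_{L^2}^2\to\Delta>0 .
$$
For each $n$, take the cluster with the smallest ratio of these two norms and normalize $(F_n)_C$. This is the required sequence with at most $D$ terms.

**Step 2: A limit group when $\Delta=0$.** Pass to a subsequence on which each finite integer relation $\sum_{i\in\mathcal I}z_ia_i^n\equiv0\pmod n$ is eventually true or eventually false. Let $\mathcal A$ be the abelian group with generators $e_i$, $i\in\mathcal I$, and the eventually true relations. Let $G$ be its compact dual, with Haar probability measure $\mathfrak m$. The $e_i$ are distinct characters of $G$. Put
$$
F_\infty=\sum_ic_ie_i\in L^2(G),\qquad\mathcal Z=\{F_\infty=0\}.
$$

Every mixed moment of the $\chi_{a_i^n}$ eventually equals the corresponding moment of the $e_i$. So any finitely many of them converge jointly in law. Since $\Delta=0$, we have $\sum_i|c_i^n-c_i|^2\to0$, and $F_n$ converges in law to $F_\infty$ jointly with them. In particular, (R1) passes to finite combinations of the $e_i$, and then to their closed span.

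For a finite sum $H=\sum b_ie_i$, put $H_n=\sum b_i\chi_{a_i^n}$. Pointwise,
$$
|H_n|^21_{\mathcal E_n}\le|H_n|^2e^{-T|F_n|^2}+T\Big(\sum|b_i|\Big)^2|F_n|^21_{\mathcal E_n}.
$$
Letting $n\to\infty$ and then $T\to\infty$ gives
$$
\limsup_n\|H_n1_{\mathcal E_n}\|_{L^2}^2\le\int_{\mathcal Z}|H|^2\,d\mathfrak m. \tag{13}
$$

**Step 3: The case $\Delta=0$ with $\mathcal I$ infinite.** The translates of $F_\infty$ by the elements of any neighborhood of $0$ span an infinite-dimensional space. Otherwise, by compactness, all its translates would span a finite-dimensional space, and that space would contain every $e_i$.

Fix $\eta>0$. Translation is continuous in $L^1(G)$. We can therefore choose $y_1,y_2,\ldots$ such that the functions $F_\infty(\cdot+y_j)$ are linearly independent and $\mathfrak m(\mathcal Z\setminus(\mathcal Z-y_j))\le\eta2^{-j}$. These functions all vanish on $\mathcal Z'=\mathcal Z\cap\bigcap_j(\mathcal Z-y_j)$, and $\mathfrak m(\mathcal Z\setminus\mathcal Z')\le\eta$.

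Choose a real trigonometric polynomial $\psi$ on $G$ within $\eta/(2K_0^2)$ of $1_{\mathcal Z'}$ in $L^{q/(q-2)}$. By (R1) and Hölder's inequality, every $H$ in the closed span of the $e_i$ satisfies
$$
\Big|\int(1_{\mathcal Z'}-\psi)|H|^2\,d\mathfrak m\Big|\le\frac\eta2\|H\|_{L^2}^2. \tag{14}
$$
Join $i$ and $i'$ when the character $e_i\bar e_{i'}$ lies in the spectrum of $\psi$. Represent each element of this finite spectrum by a fixed integer combination of the generators. This defines sets $\mathcal H\subset\mathbb Z_n$ of bounded size, and every finite part of our graph appears in the $\mathcal H$-graph on $\mathcal S_n$ for large $n$. By (R2), only finitely many indices lie in components of size greater than $D$.

Some linear combination $H$ of the chosen translates has unit norm and zero coefficients at all those indices. Decompose $H=\sum_CH_C$ over the components. Then $\int\psi|H|^2=\sum_C\int\psi|H_C|^2$. Since $H$ vanishes on $\mathcal Z'$, applying (14) to $H$ and to each $H_C$ gives $\sum_C\int_{\mathcal Z'}|H_C|^2\le\eta$.

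Hence some normalized $H_C$ has energy at most $\eta$ on $\mathcal Z'$. It has at most $D$ terms, so its squared modulus is at most $D$, and its energy on $\mathcal Z$ is at most $(D+1)\eta$. Apply (13), and let $\eta\to0$ slowly with $n$. This gives the required sequence with at most $D$ terms.

**Step 4: The case $\Delta=0$ with $\mathcal I$ finite.** Now $\mathcal A\cong\mathcal T\oplus\mathbb Z^r$ with $\mathcal T$ finite, and $G\cong\widehat{\mathcal T}\times\mathbb T^r$. Grouping the terms by cosets of $\mathcal T$, write
$$
F_\infty(y,z)=\sum_{\nu\in\mathbb Z^r}f_\nu(y)z^\nu .
$$
A nonzero trigonometric polynomial on $\mathbb T^r$ vanishes only on a null set. So for almost every $(y,z)\in\mathcal Z$, all the $f_\nu(y)$ are zero. Take $\nu$ with $f_\nu\not\equiv0$, put $P=f_\nu z^\nu$, and let $P_n$ be the corresponding function on $\mathbb Z_n$. By (13), $\|P_n1_{\mathcal E_n}\|_{L^2}\to0$.

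The relations of $\mathcal A$ are finitely generated. For large $n$, the map $e_i\mapsto a_i^n$ thus defines a homomorphism $\mathcal A\to\mathbb Z_n$, and it is injective on the finite group $\mathcal T$. So the spectrum of $P_n$ lies in a $Q$-coset with $Q=|\mathcal T|$. Every value of $|P_n|$ is one of the finitely many values of $|f_\nu|$. Hence $|P_n|$ is bounded away from zero on its support, and $|\mathcal E_n\cap\mathrm{supp}\,P_n|=o(n)$. ∎

We will use Proposition 2 in the following form.

**Lemma 3.** Let $\mathcal S_n$ be regular, and let $k=\lfloor\alpha n\rfloor$ with $\alpha\in(0,1)$ fixed. Let $\mathbf s=\boldsymbol\Psi\mathbf v$ be unit-norm $k$-sparse fields with $\sum_{a\notin\mathcal S_n}|s_a|^2\to0$. Then for some fixed $Q$, along a subsequence, there are nonzero $k$-sparse fields $\boldsymbol\Psi\mathbf v^\ast$, supported in the intersection of $\mathcal S_n$ with a $Q$-coset, such that $|\mathrm{supp}\,\mathbf v^\ast\setminus\mathrm{supp}\,\mathbf v|=o(n)$.

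*Proof.* Let $F_n$ be $\sum_{a\in\mathcal S_n}s_a\chi_a$ normalized in $L^2$, so that $\|F_n-\sqrt n\,\mathbf v\|_{L^2}\to0$. Apply Proposition 2 with $\mathcal E_n$ the zero set of $\mathbf v$, and put $v_x^\ast=P_n(x)$. Only the sparsity of $\mathbf v^\ast$ remains to be checked. The function $|P_n|$ has period $Q$, so the density of its support is a multiple of $1/Q$. This density is at most $\alpha+o(1)$, and hence at most $\alpha$ for large $n$. ∎

### D. Proof of Theorem 3

Suppose that the theorem fails. Then there are $\eta>0$ and $\tau_n\to0$ with $\mathbb P(\beta(\mathcal S,k)\le\tau_n)\ge\eta$ along a subsequence.

Fix $Q$. The probability that some $Q$-coset contains $\ell=\ell(n,k)$ elements of $\mathcal S$ is zero if $\ell>Q$. Otherwise it is at most $2^Qn\epsilon_n^\ell\to0$. So w.h.p. there is no such coset for any $Q\le Q_n$, if $Q_n\to\infty$ slowly enough.

By Lemma 2, we can choose a regular sequence that has this property and satisfies $\beta(\mathcal S_n,k)\le\tau_n$. Lemma 3 then produces a nonzero $k$-sparse field with fewer than $\ell$ nonzero entries. This contradicts Definition 1. ∎

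### E. Proof of Theorem 1

**Part (a).** Take a $k$-sparse field whose support has size $\ell$. Its cyclic shifts are $k$-sparse, and at least $n/\ell^2$ of them have pairwise disjoint supports. Fix $\tau>0$. By (1), the probability that none of these supports has all its powers at most $\tau n^{-1/\ell}$ is at most $\exp(-(g_0\tau)^\ell/\ell^2)+o(1)$. Hence $\rho_{\min}(k)=O_P(n^{-1/\ell})$.

For the other direction, let $\tau_n\to0$ be any positive sequence. Note that $\ell\ge2$, since $k<n$. By (1), the set $\{a:\gamma_a\le\tau_nn^{-1/\ell}\}$ satisfies the hypotheses of Theorem 3 with $\theta=1/\ell$ for large $n$. Its leakage therefore exceeds $\tau_n$ w.h.p., and (2) gives $P_{\rm ave}\rho_{\min}(k)\ge\tau_n^2n^{-1/\ell}$ w.h.p. Since $\tau_n$ is arbitrary, $1/\rho_{\min}(k)=O_P(n^{1/\ell})$.

**Part (b).** Fix $\theta\in(0,1)$. Since $\ell\to\infty$, Theorem 3 applies to $\{a:\gamma_a\le n^{-2\theta}\}$. By (2), $n^{-3\theta}\le\rho_{\min}(k)\le1$ w.h.p., and $\theta$ is arbitrary.

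**Part (c).** Let $\gamma_n^\ast$ be the smallest average power over the $n/\ell$ disjoint $\ell$-cosets. By (1), a sum of $\ell$ independent powers is at most $y$ with probability $(1+o(1))(g_0y)^\ell/\ell!$ as $y\downarrow0$. Hence
$$
\mathbb P(n^{1/\ell}\gamma_n^\ast>t)\to\exp\Big(-\frac{(\ell g_0t)^\ell}{\ell\cdot\ell!}\Big).
$$
The indicator of an $\ell$-coset is $k$-sparse, so $P_{\rm ave}\rho_{\min}(k)\le\gamma_n^\ast$. It suffices to show that the ratio of the two sides tends to one in probability. Suppose instead that, for some $\eta>0$ and along a subsequence,
$$
P_{\rm ave}\rho_{\min}(k)<(1-\eta)\gamma_n^\ast \tag{15}
$$
holds with probability at least $\eta$.

Choose $1/(\ell+1)<\theta<\theta'<1/\ell$, and let $\mathcal S_n=\{a:\gamma_a\le n^{-\theta'}\}$. Its density is at most $n^{-\theta}$ for large $n$. W.h.p. we have $\gamma_n^\ast\le n^{-\theta'}/\log n$. As in Section VI-D, w.h.p. no $Q$-coset with $Q\le Q_n$ contains $\ell+1$ elements of $\mathcal S_n$, for some $Q_n\to\infty$. By Lemma 2, we can choose outcomes satisfying these two properties and (15), with $\mathcal S_n$ regular.

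Let $\mathbf s=\boldsymbol\Psi\mathbf v$ attain $\rho_{\min}(k)$. Then $\sum_{a\notin\mathcal S_n}|s_a|^2\le1/\log n$, so Lemma 3 applies. The field $\boldsymbol\Psi\mathbf v^\ast$ has at most $\ell$ nonzero entries, and $\mathbf v^\ast$ has at most $n/\ell$. By the equality case of Lemma 1(i), the support $\mathcal U$ of $\mathbf v^\ast$ is a residue class modulo $\ell$.

Since $|\mathrm{supp}\,\mathbf v|\le|\mathcal U|$ and $|\mathcal U\setminus\mathrm{supp}\,\mathbf v|=o(n)$, we also have $|\mathrm{supp}\,\mathbf v\setminus\mathcal U|=o(n)$. Apply (R1) and Hölder's inequality to the function $F_n$ in the proof of Lemma 3. This shows that $\mathbf v$ has energy $o(1)$ outside $\mathcal U$. So $\mathbf s'=\boldsymbol\Psi(\mathbf v1_{\mathcal U})$ satisfies $\|\mathbf s-\mathbf s'\|_2\to0$. Moreover, $|s'_a|$ is constant on every $\ell$-coset.

Put $\gamma'_a=\min\{\gamma_a,\ell\gamma_n^\ast\}$. The average of $\gamma'$ over every $\ell$-coset is still at least $\gamma_n^\ast$. Therefore
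$$
\sum_a\gamma_a|s_a|^2\ \ge\ \sum_a\gamma'_a|s'_a|^2-\ell\gamma_n^\ast\sum_a\big||s_a|^2-|s'_a|^2\big|\ \ge\ (1-o(1))\gamma_n^\ast ,
$$
which contradicts (15). ∎

### F. Proof of Theorem 2

**Step 1: A localized low-pass field.** Let $1\le j\le k$ be an integer, and put $r=\lfloor k/j\rfloor\ge k/(2j)$. Define
$$
f_a=\Big(\frac1r\sum_{x=0}^{r-1}e^{-2\pi\mathrm iax/n}\Big)^j .
$$
This field is $k$-sparse. Since $f_0=1$, the Cauchy–Schwarz inequality gives $\|\mathbf f\|_2^2\ge n/k$. For $0<|a|\le n/2$ we have $|f_a|\le(jn/(k|a|))^j$. With $b=\lceil ejn/k\rceil\le4jn/k$, it follows that
$$
\sum_{|a|>b}|f_a|^2\le\frac{2be^{-2j}}{2j-1}\le8e^{-2j}\|\mathbf f\|_2^2. \tag{16}
$$

**Step 2: Part (a).** Take $j=\lfloor\sqrt u/6\rfloor\to\infty$. For large $n$, there are at least $n/(2\log n)$ disjoint intervals of length $2b+1\le9jn/k$. Call one of them *dark* if all its powers are at most $e^{-j}$. By (1), this has probability at most $1/2$ and at least $\exp(-18j^2n/k)\ge n^{-1/2}$. So a dark interval exists w.h.p.

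Let $\mathbf s=\boldsymbol\Psi\mathbf v$ be $\mathbf f/\|\mathbf f\|_2$, shifted to the center of the first dark interval. Given which interval this is, every power outside it has conditional mean at most $2\bar\gamma$. By (16) and Markov's inequality,
$$
\|\boldsymbol\Gamma\mathbf s\|_2^2\le2e^{-j}\quad\text{w.h.p.} \tag{17}
$$
Since $P_{\rm ave}\to\bar\gamma$, this proves (a).

**Step 3: Part (b).** We exhibit a feasible vector with small $\ell_1$ norm. Adding rows only shrinks the feasible set, so we may take $m=\lfloor(1-\eta)n\rfloor$. Fix $\tau>0$ with $\mathbb P(\gamma_a<\tau)<\eta/2$. W.h.p. we can choose, from the powers alone, a set $\mathcal G$ of $\lceil(1-\eta/2)n\rceil$ sensors with power at least $\tau$.

We use the Bai–Yin theorem [18]. For an $m\times N$ matrix of i.i.d. centered entries with unit variance and finite fourth moment, and $m/N\to y\in(0,1)$, it states that the extreme singular values divided by $\sqrt N$ tend to $1\pm\sqrt y$. So w.h.p. $\widetilde{\mathbf Z}$ has bounded norm, and the $m$-th singular value of its submatrix with columns in $\mathcal G$ is bounded away from zero. Hence there is $\mathbf z$ supported on $\mathcal G$ with
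$$
\widetilde{\mathbf Z}\mathbf z=\widetilde{\mathbf Z}\boldsymbol\Gamma\mathbf s,\qquad\|\mathbf z\|_2\le C_\eta\|\boldsymbol\Gamma\mathbf s\|_2 .
$$
The vector $\mathbf v'=\boldsymbol\Psi^\ast\boldsymbol\Gamma^{-1}\mathbf z$ satisfies $\mathbf A\mathbf v'=\mathbf A\mathbf v$. By (17), $\|\mathbf v'\|_1^2\le2C_\eta^2ne^{-j}/\tau$.

The moduli $|v_x|$ are proportional to the $j$-fold convolution of the uniform distribution on $r$ points. So $\|\mathbf v\|_\infty\le\|\mathbf v\|_1/r$, and therefore $\|\mathbf v\|_1^2\ge r\ge k/(2j)$. Since $n/k\le\log n$ for large $n$, we obtain w.h.p.
$$
\frac{\|\widehat{\mathbf v}\|_1^2}{\|\mathbf v\|_1^2}\le\frac{4C_\eta^2}{\tau}\,je^{-j}\log n .
$$
The right side tends to zero because $j/\log\log n\to\infty$. ∎
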